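\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Communication Bound for Interactive Synchronization From a Small Rate of Random Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In file synchronization, one party recovers a file from an edited copy while exchanging few bits with the owner of the original. Ni, Tauz, Gabrys, and Dolecek bounded the expected communication of an interactive protocol based on multi-deletion correction codes, for a uniformly random file whose bits are deleted independently at a small rate. We give a short, self-contained proof of their bound for every fixed choice of its parameters, and obtain it with half the constant. One count of branching nodes replaces their recurrences, and a local exchange argument replaces the global analysis of false pivots. The proof also pays for repeated delimiters and wrong matches. To do so it fixes two details of the protocol: the decoder selects a longest chain of pivots, and it abandons a substring after more failed searches than deletions could explain. The second convention is unnecessary when the delimiter length coefficient is at least its usual value of~3.
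\end{abstract}

\section{Introduction}

When two copies of a file differ by a few edits, it should be possible to reconcile them at a cost governed by the edits and not by the size of the file. Deletions make this difficult, because each one displaces all the bits that follow it. This paper concerns a uniformly random file of $n$ bits, each of which is deleted independently with a small probability $\beta$.

A single deletion is corrected by the Varshamov--Tenengolts (VT) codes \cite{VT,Lev}. One-way schemes for many edits appear in \cite{OV,CJLW,Hae}, and for small $\beta$ the information-theoretic limit in our model is $n\beta\log\frac1\beta$ bits to first order \cite{MRT}. Venkataramanan, Narasimha Swamy, and Ramchandran \cite{VSR} used interaction to split a file until VT codes apply. Yazdi and Dolecek \cite{YD} extended this approach to a constant deletion rate by first aligning the files along short pivots, and insertions were added in \cite{Sala}. Kas Hanna and El Rouayheb \cite{KE} ended the splitting of \cite{VSR} earlier by using codes for several deletions.

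Ni, Tauz, Gabrys, and Dolecek \cite{NTGD} brought multi-deletion codes and an adjustable pivot spacing into the protocol of \cite{YD}. Their main theorem bounds its expected communication, and theirs is the only proof of it that we know. That proof solves two binomial recurrences by induction and averages over a geometric model of the section lengths. It then adapts an enumeration of false pivots over the whole file from \cite{YD}, and takes a delimiter error bound from \cite{VSR}.

Our aim is a simpler proof that needs none of these steps. It has three ingredients.

\begin{itemize}
\item \textbf{A Local Argument for Pivots:} Between two consecutive true matches, a longest chain must contain at least as many false matches as there are undamaged pivots. A union bound then shows that true matches are rarely far apart.

\item \textbf{A Count of Branching Nodes:} Fewer than $t$ splits can separate $t$ deletions from one another. Halving a substring with more than $w$ deletions separates some of them with probability at least $1-2^{-w}$. This gives the factor $2^w/(2^w-1)$ of \cite{NTGD} directly.

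\item \textbf{One Estimate for All Exceptions:} Lost pivots, lost delimiters, and wrong matches are paid for together, by a crude worst-case bound and the Cauchy--Schwarz inequality.
\end{itemize}

For every fixed choice of parameters and all sufficiently small $\beta$, we obtain half the bound of \cite{NTGD}. In the main example of that paper, the leading coefficient of $n\beta\log\frac1\beta$ falls from $28.5$ to $10.5$. These statements use two conventions, a longest chain of pivots and a stopping rule for delimiter requests. The stopping rule can be dropped when the delimiter length coefficient satisfies $c\ge3$. This includes $c=3$, the only value for which \cite{NTGD} analyzes the errors left by the delimiters.

Section~\ref{sec:background} gives the model and the sources of our ideas. Section~\ref{sec:algorithm} specifies the protocol, and Section~\ref{sec:analysis} states and discusses the results. The proofs are in the Appendix.

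\section{Background}
\label{sec:background}

Alice holds a uniformly random $X\in\{0,1\}^n$. Each position is deleted with probability $\beta$, independently of $X$ and of the other positions. Bob holds the string $Y$ of \emph{survivors}. Both know $n$ and $\beta$, and we count the bits sent in both directions over a noiseless channel. Logarithms are binary, $H$ is the binary entropy function, and
\[
\lambda=\log\frac1\beta,\qquad \Delta=n-|Y|.
\]

A \emph{match} of the substring $X[u,v]$ is a \emph{copy} $Y[u-\sigma,v-\sigma]$ that equals it, where the \emph{shift} $\sigma$ lies in $\{0,\dots,\Delta\}$. Matches of disjoint substrings form a \emph{chain} if their copies are disjoint and in the same order, and their shifts are nondecreasing from left to right. A chain cuts $X$ and $Y$ into corresponding gaps, and each pair of corresponding gaps is a \emph{part}. The \emph{length} of a part is that of Alice's gap, and its \emph{deficit} is the amount by which Bob's gap is shorter. The deficit is the difference of the shifts on the two sides, taken to be $0$ and $\Delta$ at the ends of the file. Deficits are therefore nonnegative, and splitting a part preserves their sum.

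Several ideas in the proof come from earlier work. Yazdi and Dolecek \cite{YD} count false pivots by their possible shifts, and they allow a pivot with a deletion to have a correct match. Ganesh and Sy \cite{GS} cut an alignment where it meets the true alignment and replace the pieces one at a time; our exchange argument is a version of this for pivots. Optimal chains of matches are also studied in \cite{GY}. Viewing wrong matches as a monotone matching of a string with itself is familiar from \cite{HS,CJLW}. Our count of branching nodes is the standard one for Patricia tries \cite{Knuth}.

\section{The Synchronization Algorithm}
\label{sec:algorithm}

The protocol is that of \cite{NTGD}. Its parameters are a segment length multiplier $s>0$, a delimiter length coefficient $c>0$, and an integer $w\ge1$. For $1\le i\le w$ we are given a code that recovers a string of length $q$ from $i$ deletions using a syndrome of $ia_i\log q$ bits, where $a_i\ge1$.\footnote{At most $\Delta$ syndromes are sent, so rounding their lengths changes the expected cost by only $O(n\beta)$.} Put
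\[
a=\max_{i\le w}a_i,\qquad \rho=\frac{2^w}{2^w-1}.
\]
Constants in $O(\cdot)$ depend only on $s,c,w,a$. We always take $\beta$ small enough in terms of these parameters. A small deletion rate is assumed explicitly in \cite{YD}, and is used in \cite{NTGD} to absorb lower-order terms.

\subsection{The Matching Module}

Alice writes $X=S_1P_1S_2\cdots P_{k-1}S_k$. The \emph{segments} $S_i$ and the \emph{pivots} $P_i$ have lengths
\[
L_S=\lceil s/\beta\rceil,\qquad L_P=\lceil 3s+8+2\lambda\rceil,
\]
except that $S_k$ also takes the remainder of fewer than $L_S+L_P$ bits. Thus $k\le n\beta/s$. Alice sends all the pivots. Bob selects a chain of pivot matches and reports which pivots it uses. The parts of this chain are the \emph{sections}.

The selection is described in \cite{NTGD} as an optimization over the matching graph of \cite{YD}. Our first convention is that it returns a \emph{longest chain}, meaning one with the most pivots, with ties broken arbitrarily.\footnote{The graph of \cite{YD} also lets consecutive copies share one bit. We require disjoint copies, so that they do cut $Y$ into sections.}

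\subsection{The Deletion Recovery Module}

In a section of length $q$, let $l=\lceil c\log q\rceil$. Starting with the section itself, a part of deficit $t$ is handled as follows.

If $t\le w$, Alice sends the syndrome of her gap for $t$ deletions (nothing if $t=0$), and Bob decodes.

If $t>w$, Alice sends the central $l$ bits of her gap as a \emph{delimiter}. If some match of it extends the current chain, Bob adds any one such match, and the two new parts are handled recursively. Otherwise the delimiter is \emph{missed}. Alice then sends another, adjacent to those already sent for this part, on the side with more unsent bits. Whenever there is no room for a delimiter, she sends the fewer than $2l$ unsent bits of the gap instead, which finishes the part.

Bob reports $\min\{t,w+1\}$ for each new part, and the outcome of each search. This takes $O(1)$ bits per section and per delimiter. We count the first report on each section with the Matching Module.

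In \cite{NTGD}, Bob repeats his request when a delimiter is lost to deletions, and no limit is set. But $t$ deletions explain at most $t$ misses, so a further miss reveals that an earlier match was wrong. Our second convention is the \emph{stopping rule}: Bob abandons the part after $t+1$ misses. If he abandons a part, or a decoder fails, he fills the gap with arbitrary bits of the correct length.

\subsection{The Error Correction Module}

Bob now has an estimate $\tilde X\in\{0,1\}^n$. Alice sends $\lceil nH(2\beta)\rceil$ parity checks of $X$, and Bob outputs the nearest word to $\tilde X$ that satisfies them. By the Gilbert--Varshamov bound \cite{MS}, some linear code with this many checks has distance greater than $2\beta n$. We use such a code, so any $\beta n$ substitutions are corrected. The allowance in \cite{NTGD} is $nH(2\beta+o(\beta))$ bits, which agrees with ours to first order.

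\section{Analysis and Discussion}
\label{sec:analysis}

\begin{theorem}
\label{thm:main}
Fix $s>0$, $c>0$, $w\ge1$, and $a\ge1$. There is a $\beta_0>0$ such that, for $0<\beta<\beta_0$ and $n\ge s/\beta$, the number $N$ of bits sent by the protocol of Section~\ref{sec:algorithm} satisfies
\begin{align}
\E[N]&\le\Big(\frac2s+\frac{2^w}{2^w-1}c+a+2\Big)n\beta\log\frac1\beta+O(n\beta)\label{eq:sharp}\\
&\le\frac{s+1}{s}\Big(\frac{2^w}{2^w-1}c+a+2\Big)n\beta\log\frac1\beta.\label{eq:half}
\end{align}
\end{theorem}

The bound that we set out to prove is exactly twice \eqref{eq:half}, so it follows at once.

\begin{theorem}[Theorem 1 of \cite{NTGD}]
\label{thm:source}
In the setting of Theorem~\ref{thm:main},
\[
\E[N]\le2\,\frac{s+1}{s}\Big(\frac{2^w}{2^w-1}c+a+2\Big)n\beta\log\frac1\beta.
\]
\end{theorem}

The four terms of the coefficient in \eqref{eq:sharp} pay for pivots, delimiters, syndromes, and parity checks. For $s=w=a=1$ and $c=3$ they sum to $11$, against $109$ in \cite{YD} and $36$ in \cite{NTGD}. For $s=w=2$, $c=3$, and $a=3.5$, which corresponds to the two-deletion code of \cite{SRB}, they sum to $10.5$, against $28.5$. The saving arises because almost every section is a single segment. The proof computes a cost only in that case, on a tree fixed in advance, so it never needs the distribution of the deletions given Bob's choices.

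The last module has a fixed length, and \cite{NTGD} justifies that length for $c=3$. The lemmas behind Theorem~\ref{thm:main} justify it for every $c>2$, with no assumption that the residual errors are independent.

\begin{theorem}
\label{thm:errors}
In the setting of Theorem~\ref{thm:main}, with $\beta_0$ small enough, the following hold.
\begin{enumerate}
\item[(a)] If $c>2$, then $\tilde X$ has $O(n\beta^{\min\{2,c-1\}})$ wrong bits on average, and Bob's final output differs from $X$ with probability $O(1/(n\beta^3))$.
\item[(b)] If $c\ge3$, then Theorem~\ref{thm:main} and part (a) also hold without the stopping rule.
\end{enumerate}
\end{theorem}

For $c<3$ we prove the communication bound only with the stopping rule. For $c\le2$ we do not claim that substitution decoding succeeds, although exhaustive decoding recovers $X$ from the same number of checks with high probability (see the remark in Appendix~\ref{app:errors}). We do not estimate $\beta_0$ or the running time of the last module.

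\section*{Conclusion}

For small deletion rates, and under the two conventions above, the bound of Ni, Tauz, Gabrys, and Dolecek reduces to counting the nodes of a fixed binary tree that hold more than $w$ deletions. All departures from that tree together cost $O(n\beta)$ bits on average. It would be useful to extend the argument to insertions, where shifts are no longer monotone.

\appendix

Appendix~\ref{app:main} reduces Theorem~\ref{thm:main} to a bound for the second module. Appendices~\ref{app:matches} and~\ref{app:cost} prove that bound. Appendix~\ref{app:errors} proves Theorem~\ref{thm:errors}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $N_I,N_{II},N_{III}$ be the numbers of bits sent in the three modules. Since $k\le n\beta/s$,
\begin{align*}
N_I&\le k\,(L_P+O(1))\le\tfrac2s\,n\beta\lambda+O(n\beta),\\
N_{III}&=\lceil nH(2\beta)\rceil\le2n\beta\lambda+O(n\beta).
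\end{align*}
It remains to prove the following.

\begin{theorem}
\label{thm:two}
In the setting of Theorem~\ref{thm:main},
\[
\E[N_{II}]\le(\rho c+a)\,n\beta\lambda+O(n\beta).
\]
\end{theorem}

The three bounds add up to \eqref{eq:sharp}. The coefficient in \eqref{eq:half} is larger by $(\rho c+a)/s>0$, which absorbs the term $O(n\beta)$ once $\lambda$ is large.\hfill\qedsymbol

\subsection{Matches Selected in Module I}
\label{app:matches}

Let $d(x)$ be the number of deletions in $X[1,x]$, and let $y(x)=x-d(x)$. The survivors of $X[u,v]$ occupy positions $y(u-1)+1,\dots,y(v)$ of $Y$. Call a match of $X[u,v]$ \emph{true} if its shift satisfies
\[
d(u-1)\le\sigma\le d(v),
\]
and \emph{false} otherwise. Equivalently, a true copy starts no later than $y(u-1)+1$ and ends no earlier than $y(v)$. Two facts follow.
\begin{enumerate}
\item[(F1)] A substring with no deletion has exactly one true match, formed by its own survivors.
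\item[(F2)] Between two true matches, every bit of $Y$ is a survivor of the corresponding gap of $X$.
\end{enumerate}

\begin{lemma}
\label{lem:false}
Condition on the deleted positions. Prescribe the positions and shifts of a chain of false matches covering $b$ bits of $X$. The probability that all these matches occur is $2^{-b}$.
\end{lemma}

\begin{proof}
For a covered position $x$ with shift $\sigma$, let $\phi(x)$ be the position of $X$ from which $Y[x-\sigma]$ came. The map $\phi$ is strictly increasing, because the copies are disjoint and in order. It has no fixed point, because $\phi(x)=x$ gives $\sigma=d(x)$, which makes the match true. The $b$ edges $x\to\phi(x)$ therefore form disjoint paths. Hence the $b$ equations $X[x]=X[\phi(x)]$ hold independently, each with probability $\frac12$.
\end{proof}

Add empty pivots $P_0$ and $P_k$ at the ends of $X$, and regard them as truly matched with shifts $0$ and $\Delta$. A \emph{window} of \emph{span} $m\ge1$ is a substring
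\[
W=P_iS_{i+1}P_{i+1}\cdots S_{i+m}P_{i+m}.
\]
It has two \emph{end} pivots and $m-1$ \emph{inner} pivots. There are at most $k$ windows of each span. Since $|W|=O(m/\beta)$, the number $T$ of deletions in $W$ satisfies
\begin{equation}
\label{eq:moment}
\E[2^T]=(1+\beta)^{|W|}\le2^{O(m)}.
\end{equation}
A match \emph{inside} $W$ is a match for the pair consisting of $W$ and its string of survivors, in place of $X$ and $Y$. It has $T+1$ possible shifts.

Call $W$ a \emph{stretch} if Bob's chain of pivots contains true matches of both end pivots and of no inner pivot. Every section lies in exactly one stretch. By (F2) and the monotonicity of shifts, all matches that Bob makes between the end pivots of a stretch are inside it, and the deficits of its sections sum to at most $T$.

Call an inner pivot \emph{damaged} if there is a deletion in it or in the $L_P$ bits on either side of it. For $0\le f<m$, let $A_f$ be the event that at least $m-1-f$ inner pivots are damaged and some $f$ inner pivots have a chain of false matches inside $W$.

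\begin{lemma}
\label{lem:stretch}
If $W$ is a stretch in which Bob selected $f$ inner pivots, then $A_f$ occurs. Moreover,
\[
\Pr(A_f)\le2^{O(m)}(\beta\lambda)^{m-1-f}\beta^{2f}.
\]
In particular, $\Pr(W\text{ is a stretch})\le2^{O(m)}(\beta\lambda)^{m-1}$.
\end{lemma}

\begin{proof}
Bob's $f$ inner matches are false. Replace them by the true matches of all undamaged inner pivots. The shifts remain nondecreasing, because $d$ is nondecreasing. The copies remain disjoint and in order: a true copy of an end pivot covers at most $L_P$ survivors beyond its own, and an undamaged pivot has $L_P$ survivors beside it in each adjacent segment. The result is thus a chain. As Bob's chain is longest, at most $f$ inner pivots are undamaged, so $A_f$ occurs.

Let $G$ be the number of damaged inner pivots. Their neighborhoods of $3L_P$ bits are disjoint, since $L_S\ge2L_P$ for small $\beta$. For $g<m$, a union bound over $g$ pivots and one deleted position near each gives
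\begin{align}
\E[2^T\one_{G\ge g}]&\le2^m(3L_P)^g(2\beta)^g(1+\beta)^{|W|}\notag\\
&\le2^{O(m)}(\beta\lambda)^g.\label{eq:damaged}
\end{align}
Given the deletions, there are at most $2^m$ choices of $f$ inner pivots, and $\binom{T+f}{f}\le2^{T+m}$ choices of nondecreasing shifts. By Lemma~\ref{lem:false}, each choice is a chain of false matches with probability at most $2^{-fL_P}\le\beta^{2f}$. Hence
\[
\Pr(A_f)\le4^m\beta^{2f}\,\E[2^T\one_{G\ge m-1-f}],
\]
and \eqref{eq:damaged} gives the stated bound. For the last claim, sum over $f$ and use $\beta^2\le\beta\lambda$.
\end{proof}

\subsection{Number of Bits Sent in Module II}
\label{app:cost}

\subsubsection{A Single Section}

The first bound holds whether Bob's matches are true or false.

\begin{lemma}
\label{lem:crude}
A section of length $q$ and deficit $t$ costs $O(t^3\log^2q)$ bits.
\end{lemma}

\begin{proof}
Nothing is sent if $t=0$, so let $t\ge1$. The syndromes cost at most $at\log q$ in total. By the stopping rule, each part uses at most $t+1$ other messages, each costing $O(\log q)$ bits with its feedback. An accepted delimiter is displaced from the center by at most $tl$, so a part of length $q'$ splits into parts of length at most $q'/2+tl$. After $\lceil\log q\rceil$ levels of recursion, all lengths are at most $1+2tl$. Each further split removes $l$ bits, so there are $O(t+\log q)$ levels. Each level has at most $t$ parts of positive deficit. Multiplying these bounds proves the lemma.
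\end{proof}

The second bound describes the recursion when nothing goes wrong. Fix a segment of length $q$, and let $l=\lceil c\log q\rceil$. Its \emph{ideal tree} has the segment as its root. A node with at least $l$ bits has its central $l$ bits as delimiter and the two remaining sides as children. Shorter nodes are leaves. A child has at most half the bits of its parent, so the nonempty nodes occupy at most $1+\log q$ levels. Call a node \emph{heavy} if it contains more than $w$ deletions.

\begin{lemma}
\label{lem:tree}
The number $M$ of heavy nodes satisfies $\E[M]\le\rho\beta q$.
\end{lemma}

\begin{proof}
Say that a heavy node \emph{branches} if no child contains all its deletions. Given that a node has exactly $t>w$ deletions, they form a uniformly random $t$-subset of it. They all lie in a specified child with probability at most $2^{-t}$. The node therefore branches with conditional probability at least $1-2^{1-t}\ge1/\rho$. So $\E[M]$ is at most $\rho$ times the expected number of branching nodes.

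A branching node contains two consecutive deletions that share no child, and it is the smallest node containing this pair. Distinct branching nodes thus give distinct pairs of consecutive deletions. Their number is at most the number of deletions in the segment, whose mean is $\beta q$.
\end{proof}

\subsubsection{All Sections}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $C_W$ be the cost of the sections in $W$ if $W$ is a stretch, and $0$ otherwise. Then $N_{II}=\sum_WC_W$. Lemma~\ref{lem:crude} gives $C_W=O(T^3\log^2|W|)$. Since $T^6=O(2^T)$ and $\log|W|=O(m\lambda)$, inequality \eqref{eq:moment} gives $\E[C_W^2]\le2^{O(m)}\lambda^4$. By Cauchy--Schwarz, every event $U$ satisfies
\begin{equation}
\label{eq:cs}
\E[C_W\one_U]\le2^{O(m)}\lambda^2\sqrt{\Pr(U)}.
\end{equation}

\emph{Windows of span at least two.} Let $U$ be the event that $W$ is a stretch. By Lemma~\ref{lem:stretch} and \eqref{eq:cs}, these windows together contribute at most
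\[
k\lambda^2\sum_{m\ge2}2^{O(m)}(\beta\lambda)^{(m-1)/2}=O\big(k\lambda^2\sqrt{\beta\lambda}\big)=O(k).
\]

\emph{Windows of span one.} Here $W$ consists of two pivots and a segment of length $q=\Theta(1/\beta)$, and $l=c\lambda+O(1)$. Let $U$ be the union of three events.
\begin{itemize}
\item An end pivot contains a deletion. This has probability at most $2\beta L_P=O(\beta\lambda)$.

\item The delimiter of a heavy node contains a deletion. A node of length $q'$ then has one deletion in its delimiter and a second somewhere in the node, which has probability at most $\beta l\cdot\beta q'$. The node lengths sum to $O(q\lambda)$, so the event has probability $O(\beta\lambda^2)$.

\item The delimiter of a heavy node has a false match inside $W$. Given the deletions, Lemma~\ref{lem:false} bounds the probability by $M(T+1)2^{-l}$. Since $M\le T(1+\log q)$, the event has probability $O(\beta^c\lambda)$ by \eqref{eq:moment}.
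\end{itemize}
As $c>0$, inequality \eqref{eq:cs} gives $\E[C_W\one_U]=O(1)$.

Now suppose that $W$ is a stretch and $U$ fails. By (F1), its section is the segment paired with the segment's own survivors, so the deficit equals the number of deletions. The delimiter of each heavy node has exactly one match inside $W$, the true one, and Bob must take it. The recursion therefore follows the ideal tree, with every node paired with its own survivors. Each heavy node costs at most $l+O(1)$ bits, and the syndromes cost at most $a\log q$ bits per deletion. Lemma~\ref{lem:tree} now gives
\begin{align*}
\E[C_W]&\le(l+O(1))\rho\beta q+a\beta q\log q+O(1)\\
&=(\rho c+a)\beta q\lambda+O(1).
\end{align*}
The $k$ segments have total length at most $n$, and $k=O(n\beta)$. Summing over all windows proves Theorem~\ref{thm:two}, and with it Theorems~\ref{thm:main} and~\ref{thm:source}.
\end{proof}

\subsection{Errors Left for Module III}
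\label{app:errors}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
Suppose that Bob makes no false match in a stretch. By (F2), in each of its parts his gap is a subsequence of Alice's. If the deficit is $t$, an embedding omits $t$ bits of her gap. Among any $t+1$ disjoint delimiters, one avoids those bits and so has a match extending the chain. Thus the stopping rule is never triggered, every syndrome decodes correctly, and the stretch is recovered exactly.

For a window $W$ with $q$ bits between its end pivots, let $A'$ be the event that all inner pivots are damaged and some $\lceil c\log q\rceil$ consecutive bits among those $q$ have a false match inside $W$. Put
\[
B_W=A'\cup A_1\cup\dots\cup A_{m-1}.
\]
By Lemma~\ref{lem:stretch}, $B_W$ occurs whenever $W$ is a stretch in which Bob makes a false match. Indeed, either he selected an inner pivot, or $A_0$ holds and he falsely matched a delimiter of the only section.

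Given the deletions, the false match in $A'$ has probability at most $q(T+1)q^{-c}\le2^TL_S^{1-c}$, by Lemma~\ref{lem:false}. So \eqref{eq:damaged} gives $\Pr(A')\le2^{O(m)}(\beta\lambda)^{m-1}\beta^{c-1}$. Together with Lemma~\ref{lem:stretch}, this yields, for small $\beta$,
\begin{equation}
\label{eq:bad}
\Pr(B_W)=O(4^{-m}\beta^\gamma),\qquad\gamma=\min\{2,c-1\}>1.
\end{equation}

(a) The number of wrong bits in $\tilde X$ is at most $Z=\sum_W|W|\one_{B_W}$. By \eqref{eq:bad}, $\E[Z]=O(n\beta^\gamma)$, which is at most $\beta n/2$ for small $\beta$.

The event $B_W$ depends only on the bits and deletions in $W$, so disjoint windows give independent terms. A window of span $m$ meets at most $m+m'+1$ windows $W'$ of span $m'$. For these, $\Pr(B_W\cap B_{W'})\le\sqrt{\Pr(B_W)\Pr(B_{W'})}=O(2^{-m-m'})$. Hence
\[
\operatorname{Var}(Z)\le O\Big(\frac{k}{\beta^2}\Big)\sum_{m,m'\ge1}\frac{mm'(m+m'+1)}{2^{m+m'}}=O\Big(\frac n\beta\Big).
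\]
Chebyshev's inequality gives $\Pr(Z>\beta n)=O(1/(n\beta^3))$. Outside this event the last module returns $X$.

(b) Remove the stopping rule. The proof of (a) is unchanged. A stretch in which $B_W$ fails would not have triggered the rule, so the bounds of Appendix~\ref{app:cost} still cover the cost of such stretches. Any section of length $q$ has $O(q)$ levels of recursion. Each level costs $O(q)$ bits apart from the syndromes, which total at most $aq\log q$. So a stretch always costs $O(|W|^2)$ bits. For $c\ge3$ we have $\gamma=2$, and by \eqref{eq:bad} the remaining stretches contribute
\[
\sum_WO(|W|^2)\Pr(B_W)=O(k)=O(n\beta).\qedhere
\]
\end{proof}

\begin{remark}
For every $c>0$, standard random binning (compare \cite{OV,MRT}) recovers $X$ from the same number of checks, if Bob may search exhaustively. Fix a small $\beta$. With probability tending to $1$ as $n\to\infty$ we have $\Delta\le1.5\beta n$, and then $Y$ has at most $\binom n\Delta2^\Delta\le2^{n(H(1.5\beta)+1.5\beta)}$ supersequences of length $n$. Each one other than $X$ passes $\lceil nH(2\beta)\rceil$ uniformly random checks with probability at most $2^{-nH(2\beta)}$. Since $H(1.5\beta)+1.5\beta<H(2\beta)$, some fixed choice of checks identifies $X$ with probability tending to $1$.
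\end{remark}

\end{document}
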